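# A Short Proof of Agreement and Alignment under Doubly Stochastic Pairwise Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Dagès and Bruckstein, a uniformly random pair among $N\ge2$ agents meets at each step, and both agents draw new states independently and uniformly between their old ones. The states are points of a convex set in $\mathbb R^D$ or unit vectors in the plane. We give a short, self-contained proof of their theorem that $\varepsilon$-agreement and $\varepsilon$-alignment occur in finite expected time, including its explicit bounds. The difficult part of the original proof is a case analysis showing that unit vectors enter a half-disk. We replace it with one observation: half of the agents always lie inside some half-disk with a definite margin, so each remaining agent can be brought in by a partner of its own. This improves the original half-disk bound for every $N\ge2$. Applying the argument twice lowers that bound from $N^{(2+o(1))N}$ to $e^{O(N)}$.

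**Key words.** Multi-agent systems, pairwise interactions, consensus, alignment on the circle

## 1. Introduction

Let $N\ge 2$ identical agents hold states $x_1,\dots,x_N$. A state may be a number, such as an opinion, a point of $\mathbb R^D$, such as the location of a robot, or a point of the unit circle, such as the heading of an animal. Agents meet two at a time, and each leaves the meeting with a random state lying between the two states brought to it. The question is how many meetings the group needs in order to nearly agree.

Dagès and Bruckstein [2] introduced this process and bounded the expected number of meetings in all three settings. In a convex set, the spread of the states contracts on average at every step. On the circle the same is true once all agents share a half-disk, and the difficulty is to reach such a configuration. This paper gives a simpler proof of their convergence bounds, and in particular of that last step. No result of [2] is assumed.

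## 2. An overview of earlier work

Random pairwise averaging is commonly analysed through the decay of the empirical variance, as in the gossip literature [1]. The analysis of convex state spaces in [2] follows this route, and so does ours. Propositions 4.2 and 4.3 below appear in [2]. We shorten their proofs by choosing the origin suitably, and treat all dimensions at once. The inequalities between range and variance go back to Sz. Nagy [8] and Popoviciu [6]. The passage from geometric decay to an expected hitting time is a form of the multiplicative drift theorem of Doerr, Johannsen and Winzen [3]. We prove it by an integral comparison of the kind familiar in drift analysis [5].

On the circle, it is standard that agents confined to a semicircle behave as on a line. Sarlette and Sepulchre [7] explain this reduction and discuss a different randomised rule that achieves global synchronisation. The compass model of Gantert, Heydenreich and Hirscher [4] is another related process with circular opinions.

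For the present rule, the only earlier proof of alignment that we know is that of [2]. It follows the largest number of agents contained in a half-disk. These agents may lie arbitrarily close to the boundary, in which case they are unlikely to pull another agent inside. The proof therefore partitions the circle, distinguishes seven cases, uses a preparatory interaction in one of them, and selects a new half-disk as the system evolves. After optimising a parameter, it bounds the expected time to reach a half-disk by

$$
\Big(\frac{27}{4}N^2(N-1)^2\Big)^{\lfloor N/2\rfloor}+2\Big\lfloor \frac N2\Big\rfloor . \tag{2.1}
$$

We keep three ideas from that proof: pulling an outside agent towards an inside one, repeating a favourable sequence until it occurs, and finishing with the one-dimensional bound. What is new is the choice of a single half-disk in which $\lceil N/2\rceil$ agents have a guaranteed margin, together with the use of disjoint pairs. Each agent's margin is then spent at most once, and no cases arise.

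## 3. Overview of the results

The system evolves in steps $k=1,2,\dots$ according to the following rules.

1. One of the $M=N(N-1)/2$ pairs of agents is chosen uniformly, independently of the past.
2. The two chosen agents draw new states independently and uniformly from the segment joining their states (convex case) or from the shortest arc joining them (circle case).
3. All other agents keep their states.

For antipodal points, a fixed rule selects one of the two shortest arcs. The choice of rule plays no role. The system is a time-homogeneous Markov chain.

Let $T_\varepsilon$ be the first time at which the spread of the states is at most $\varepsilon$, and write $\ln_+y=\ln\max\{1,y\}$. For all $N\ge2$ and $\varepsilon>0$ we prove the following.

- **States in an interval or a $D$-dimensional box.** From any configuration in $[a,b]^D$, the states converge almost surely to a common point, and
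$$\mathbb E(T_\varepsilon)\le \frac32N\Big(1+\ln_+\frac{DN(b-a)^2}{2\varepsilon^2}\Big).$$
This follows from Theorem 4.4, which covers every convex set.

- **Unit vectors on the circle.** From any configuration, the time $T_{HD}$ to reach a half-disk satisfies
$$\mathbb E(T_{HD})\le \min\Big\{\big(4N^2(N-1)^2\big)^{\lfloor N/2\rfloor},\ N\cdot 282^N\Big\}.$$
The states converge almost surely to a common unit vector, and
$$\mathbb E(T_\varepsilon)\le \mathbb E(T_{HD})+\frac32N\Big(1+\ln_+\frac{\pi^2N}{2\varepsilon^2}\Big).$$

The first bound on $\mathbb E(T_{HD})$ is already smaller than (2.1) for every $N\ge2$. The second is an additional result, which the proof of convergence does not need.

The remaining constants are those of [2]. The bounds there are written with $\ln$ in place of $\ln_+$. The two forms agree whenever the argument is at least $1$, and some such restriction is necessary because the form with $\ln$ becomes negative for large $\varepsilon$.

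## 4. The unconstrained case

Let the states $X_k=(x_1^k,\dots,x_N^k)$ lie in a convex set $C\subset\mathbb R^D$. Taking $D=1$ gives the case of an interval.

**Definition 4.1.** For $\varepsilon>0$, set

$$
T_\varepsilon=\min\Big\{k\ge0 \;\Big|\; \max_{i,j}\|x_i^k-x_j^k\|\le\varepsilon\Big\},
\qquad
\mathcal L^k=\sum_{i\ne j}\|x_i^k-x_j^k\|^2,
$$

where the norm is Euclidean and the sum runs over ordered pairs.

Expanding the squares gives, for any choice of origin,

$$
\mathcal L^k=2N\sum_i\|x_i^k\|^2-2\Big\|\sum_i x_i^k\Big\|^2. \tag{4.1}
$$

**Proposition 4.2.** *For all $i,j$, we have $N\|x_i^k-x_j^k\|^2\le\mathcal L^k$. If $C\subset[a,b]^D$, then $\mathcal L^k\le \frac12DN^2(b-a)^2$.*

*Proof.* With the origin at the mean of the states, (4.1) gives, for $i\neq j$,
$$\mathcal L^k\ge2N\big(\|x_i^k\|^2+\|x_j^k\|^2\big)\ge N\|x_i^k-x_j^k\|^2.$$
With the origin at the centre of the cube, it gives $\mathcal L^k\le 2N\cdot ND(b-a)^2/4$. $\square$

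**Proposition 4.3.** *With $\alpha=\frac{2N+1}{3N(N-1)}\in(0,1)$, we have $\mathbb E(\mathcal L^{k+1}\mid X_k)=(1-\alpha)\mathcal L^k$.*

*Proof.* Condition on $X_k$ and on the chosen pair. Let $\ell$ be the distance between its two states, and place the origin at their midpoint. The two old states sum to zero and each has squared norm $\ell^2/4$. The two new states are independent and centred, each with expected squared norm $\ell^2/12$.

In expectation, $\sum_i\|x_i\|^2$ therefore changes by $-\ell^2/3$, and $\|\sum_ix_i\|^2$ changes by $\ell^2/6$. By (4.1), the expected change of $\mathcal L$ is $-(2N+1)\ell^2/3$. The average of $\ell^2$ over the choice of pair is $\mathcal L^k/(N(N-1))$. $\square$

**Theorem 4.4.** *Let $X_0$ be fixed, or random with $\mathbb E(\mathcal L^0)<\infty$. For every $\varepsilon>0$,*

$$
\mathbb E(T_\varepsilon)\le\frac{3N(N-1)}{2N+1}\Big(1+\ln_+\frac{\mathbb E(\mathcal L^0)}{N\varepsilon^2}\Big).
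$$

*Almost surely all states converge to one point $x_\infty\in C$, and $\mathbb E(x_\infty\mid X_0)=\frac1N\sum_ix_i^0$.*

*Proof.* Put $y_k=\mathbb E(\mathcal L^k)/(N\varepsilon^2)$, so that $y_{k+1}=(1-\alpha)y_k$. Proposition 4.2 and Markov's inequality give

$$
\mathbb P(T_\varepsilon>k)\le\mathbb P(\mathcal L^k>N\varepsilon^2)\le\min\{1,y_k\}\le\frac1\alpha\int_{y_{k+1}}^{y_k}\frac{dy}{\max\{1,y\}}.
$$

The last step holds because the interval has length $\alpha y_k$ and the integrand is non-increasing. Summing over $k\ge0$ yields

$$
\mathbb E(T_\varepsilon)\le\frac1\alpha\int_0^{y_0}\frac{dy}{\max\{1,y\}}\le\frac{1+\ln_+y_0}{\alpha}.
$$

The convex hulls of the states are nested compact subsets of $C$. Almost surely $T_{1/j}<\infty$ for every integer $j\geq1$, so the hulls shrink to a point $x_\infty$. An interaction preserves the expected sum of the states, and bounded convergence, conditionally on $X_0$, gives the mean of $x_\infty$. $\square$

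**Corollary 4.5.** *If $C\subset[a,b]^D$, then from every initial configuration*

$$
\mathbb E(T_\varepsilon)\le\frac32N\Big(1+\ln_+\frac{DN(b-a)^2}{2\varepsilon^2}\Big).
$$

*If the initial states are independent and uniform in $[a,b]^D$, and the expectation includes them, then $2\varepsilon^2$ may be replaced by $6\varepsilon^2$.*

*Proof.* Apply Theorem 4.4 with $1/\alpha\le 3N/2$. For the first claim use Proposition 4.2. For the second, $\mathbb E(\mathcal L^0)=N(N-1)D(b-a)^2/6$. $\square$

## 5. The constrained case

The states are now angles $\theta_1^k,\dots,\theta_N^k$ on the unit circle. Distances are measured along the circle, so they never exceed $\pi$.

**Definition 5.1.** Let $T_\varepsilon$ be the first time at which all states lie in a closed arc of length at most $\varepsilon$. Let $T_{HD}$ be the first time at which they lie in an open half-disk, that is, at distance less than $\pi/2$ from some common point of the circle.

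We first find many agents in a short arc.

**Proposition 5.2.** *In every configuration and for every $1\le m\le N$, some $m$ agents lie at distance at most $\pi(m-1)/N$ from a common point $c$.*

*Proof.* Order the agents cyclically, breaking ties arbitrarily. The $N$ gaps between neighbours sum to $2\pi$, so the $N$ runs of $m-1$ consecutive gaps have average length $2\pi(m-1)/N$. Take $c$ to be the midpoint of a shortest run. $\square$

Next, each of these agents can bring in one more.

**Proposition 5.3.** *Suppose that $m$ agents lie at distance at most $r$ from a point $c$. Let $0\le n\le\min\{m,N-m\}$ and $0<\delta\le1$. With probability at least*

$$
(n!)^2\Big(\frac{\delta^2}{M}\Big)^{n},
$$

*after $n$ steps at least $m+n$ agents lie at distance less than $r+\delta\pi$ from $c$.*

*Proof.* Call the $m$ agents *anchors*, and designate any $n$ other agents as *recruits*. Say that a step is *good* if

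- it pairs an anchor with a recruit, neither of which was chosen in an earlier step, and
- both land at distance less than $\delta\pi$ from the initial position of that anchor.

After $s<n$ good steps, at least $(n-s)^2$ of the $M$ pairs meet the first condition. For such a pair the anchor has not yet moved, so its initial position is an endpoint of the sampling arc. This arc has length at most $\pi$, so the two independent samples meet the second condition with probability at least $\delta^2$.

The first $n$ steps are therefore all good with probability at least $\prod_{s=0}^{n-1}\big((n-s)^2\delta^2/M\big)$. On this event, the triangle inequality places every anchor and every recruit at distance less than $r+\delta\pi$ from $c$. $\square$

**Theorem 5.4.** *Let $n=\lfloor N/2\rfloor$. From every initial configuration,*

$$
\mathbb E(T_{HD})\le\frac{n}{(n!)^2}\big(2N^3(N-1)\big)^n\le\big(4N^2(N-1)^2\big)^n .
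$$

*Proof.* By Proposition 5.2, some $m=\lceil N/2\rceil$ agents lie at distance at most $\frac\pi2-\frac{\pi}{2N}$ from a point $c$. Apply Proposition 5.3 with $\delta=\frac1{2N}$. Since $m+n=N$, it gives
$$\mathbb P(T_{HD}\le n)\ge (n!)^2(4N^2M)^{-n}.$$

If $\mathbb P(T_{HD}\le t)\ge p>0$ from every configuration, the Markov property gives $\mathbb P(T_{HD}>jt)\le(1-p)^j$ for all $j\ge0$, and hence

$$
\mathbb E(T_{HD})\le t/p. \tag{5.1}
$$

Taking $t=n$ proves the first inequality. The second follows from $n\le(n!)^2$ and $N\le2(N-1)$. $\square$

**Theorem 5.5.** *From every initial configuration, the states converge almost surely to a common unit vector, and for every $\varepsilon>0$,*

$$
\mathbb E(T_\varepsilon)\le\mathbb E(T_{HD})+\frac32N\Big(1+\ln_+\frac{\pi^2N}{2\varepsilon^2}\Big)<\infty .
$$

*Proof.* By Theorem 5.4, $T_{HD}$ has finite mean. At that time, measure angles from the middle of an open half-circle containing all states, so that they lie in $C=(-\pi/2,\pi/2)$. The shortest arc between two points of $C$ is the ordinary segment between them. By the strong Markov property, the angles follow the dynamics of Section 4 in $C$ from then on. Apply Theorem 4.4 and Corollary 4.5 with $D=1$ and $b-a=\pi$. $\square$

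This completes the proof of the convergence bounds of [2].

The bound in Theorem 5.4 is superexponential only because the margin $\pi/(2N)$ shrinks with $N$. Starting from a quarter of the agents leaves a constant margin, at the cost of a second round.

**Theorem 5.6.** *From every initial configuration, $\mathbb E(T_{HD})\le N\cdot282^N$.*

*Proof.* Let $m=\lceil N/4\rceil$, so that $2m\le N\le4m$. By Proposition 5.2, some $m$ agents lie within $\pi/4$ of a point $c$. Apply Proposition 5.3 twice with $\delta=1/8$. The first round has $n_1=m$ steps and puts $2m$ agents within $3\pi/8$ of $c$. The second has $n_2=N-2m\le 2m$ steps and puts all agents at distance less than $\pi/2$ from $c$.

The two rounds take $t=n_1+n_2\le3N/4$ steps, and both succeed with probability at least $p=(n_1!\,n_2!)^2(64M)^{-t}$. Using $64M\le128(N/2)^2$ and $x^j/j!\le e^x$ for $x\ge 0$, we get

$$
\frac1p\le128^{t}\left(\frac{(N/2)^{n_1}}{n_1!}\cdot\frac{(N/2)^{n_2}}{n_2!}\right)^2\le\big(128^{3/4}e^2\big)^N<282^N .
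$$

The result follows from (5.1). $\square$

## 6. An open problem in the constrained case

Simulations in [2], started from independent uniform angles, suggest that $\mathbb E(T_{HD})$ is of order $N\ln N$. We do not prove this, nor any polynomial bound. Our argument waits for a run of order $N$ consecutive good steps, which is exponentially unlikely. A polynomial bound would presumably have to use the typical motion of the agents before they share a half-disk.

## 7. Conclusion

Agreement in a convex set follows from one variance identity, evaluated with suitable choices of origin. Alignment on the circle needs two further facts: some $\lceil N/2\rceil$ agents occupy an arc of length at most $\pi-\pi/N$, and the other agents can be paired with distinct members of that group. These facts recover the convergence bounds of Dagès and Bruckstein without case analysis, and a second round of pairing gives a half-disk bound that is exponential in $N$.
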